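# MARGIN BOUNDS AT THE EDGE OF STABILITY FROM ONE SCALAR INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At the Edge of Stability (EoS), gradient descent makes long-run progress although single steps may raise the loss. A recent paper quantifies this progress by a cumulative stability margin. Its main theorem bounds the margin from below under a $k$-step descent condition, with a stronger bound for $k=2$, and the two bounds are proved by different methods. We obtain both, at full strength, by summing the inequality $a\le w^{-1/m}+wa^{m+1}$. A constant weight $w$ gives the general bound, and a weight proportional to time gives the stronger one. The proof needs no Hölder inequality and solves no nonlinear recursion. The same argument extends the stronger bound to every $k$ under a PL inequality. An example shows that, without an additional assumption, this extension is false for every $k\ge3$.

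## 1 INTRODUCTION

The textbook analysis of gradient descent (GD) with step size $\eta$ keeps the curvature below $2/\eta$, so that each update lowers the objective. Neural-network training often takes place at the *Edge of Stability* instead: the top Hessian eigenvalue hovers near $2/\eta$ and the loss falls only over longer stretches (Cohen et al., 2021).

Anonymous (2026) studies this regime through a *cumulative margin* $M^g_{s:T}$, the ratio of the loss decrease to $\eta$ times the accumulated squared gradient norm. Theorem 1 of that paper converts margin bounds into convergence rates by rearranging this ratio. The main result, Theorem 2, supplies the margin bounds under a condition on iterates $k$ steps apart.

The original proof, which is the only earlier one we know, consists of two separate arguments. The general bound uses Hölder's inequality. The stronger bound for $k=2$ solves a nonlinear recursion through negative powers and a Bernoulli inequality, treats vanishing gradients separately, and integrates the resulting decay estimate. This suggests a question: *can one estimate give both bounds, without finding the decay rate of individual gradients?*

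It can. For $a\ge0$, $w>0$ and $m\ge1$,

$$a\le w^{-1/m}+w\,a^{m+1},\tag{1}$$

because either $a\le w^{-1/m}$ or $wa^m>1$. Summing (1) bounds the denominator of the margin directly. Compared with the original argument, i) the two cases use the same inequality with different weights, and ii) no pointwise decay rate is needed, and vanishing gradients require no special treatment.

We reprove Theorems 1 and 2 under their original numbers. The complete proof of Theorem 2 is Appendix C. Section 4 contains two complements, which that proof does not use.

## 2 FROM THE MARGIN TO CONVERGENCE

### 2.1 SETTING AND LOSS IDENTITY

Let $f:\mathbb R^d\to\mathbb R$ be $C^2$, and let $x_{t+1}=x_t-\eta g_t$ with $g_t:=\nabla f(x_t)$. When $g_t\neq0$, the *averaged directional sharpness* is

$$\tilde\lambda^t:=\frac{2}{\|g_t\|^2}\int_0^1(1-\tau)\,g_t^\top\nabla^2f(x_t-\tau\eta g_t)\,g_t\,d\tau .$$

Set $\tilde\lambda^t:=0$ otherwise. For a window $s\le t<T$, write

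$$N:=T-s,\qquad P:=\frac{f(x_s)-f(x_T)}{\eta},\qquad Q:=\sum_{t=s}^{T-1}\|g_t\|^2 .$$

Taylor's formula reads $f(x_t)-f(x_{t+1})=\eta\|g_t\|^2(1-\eta\tilde\lambda^t/2)$. Hence the *cumulative margin* satisfies

$$M^g_{s:T}:=\frac1Q\sum_{t=s}^{T-1}\|g_t\|^2\Big(1-\frac{\eta\tilde\lambda^t}{2}\Big)=\frac PQ .\tag{2}$$

By convention, $M^g_{s:T}=0$ if $Q=0$.

### 2.2 RATES FROM A MARGIN BOUND

**Theorem 1** (Anonymous, 2026). *Suppose that $f_\star:=\inf f$ is finite, put $\Delta_t:=f(x_t)-f_\star$, and let $M^g_{s:T}\ge\gamma_T>0$.*

*(i) The gradients satisfy*

$$\min_{s\le t<T}\|g_t\|^2\le\frac1N\sum_{t=s}^{T-1}\|g_t\|^2\le\frac{\Delta_s}{\eta N\gamma_T}.$$

*(ii) If the iterates also obey the Polyak–Łojasiewicz (PL) inequality $\|g_t\|^2\ge2\mu\Delta_t$ with $\mu>0$, then*

$$\min_{s\le t<T}\Delta_t\le\frac1N\sum_{t=s}^{T-1}\Delta_t\le\frac{\Delta_s}{2\eta\mu N\gamma_T}.$$

The original proof is immediate from (2), and we recall it in Appendix B. The substance lies in producing $\gamma_T$.

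## 3 A DIRECT ROUTE TO MARGIN LOWER BOUNDS

Fix integers $k\ge2$ and $m\ge1$ and constants $L,c>0$. Let

$$S_t:=\sum_{r=0}^{k-1}g_{t+r},\qquad B_t:=\sum_{r=0}^{k-1}\|g_{t+r}\|^2 .$$

**Definition 1.** *The trajectory satisfies $(C^k_m)$ from time $s$ if, for every $t\ge s$, we have $\|\nabla^2f\|_2\le L$ on the segment $[x_t,x_{t+k}]$ and*

$$\mathcal C_t:=\langle g_t,S_t\rangle-\frac{\eta L}{2}\|S_t\|^2\ge c\,B_t^{m+1}.\tag{3}$$

Anonymous (2026) asks for the Hessian bound on an open set containing these segments, so the original hypothesis implies this one.

**Theorem 2** (Anonymous, 2026). *Let the trajectory satisfy $(C^k_m)$ from time $s$, and let $g_s\ne0$. Over all $T>s$ for which $k$ divides $N=T-s$,*

$$M^g_{s:T}=\Omega\big(N^{-m/(m+1)}\big).\tag{4}$$

*If moreover $k=2$ and $\eta L\ge1$, then*

$$M^g_{s:T}=\begin{cases}\Omega\big(1/\log(2+N)\big),&m=1,\\[2pt] \Omega\big(N^{-(m-1)/m}\big),&m>1.\end{cases}\tag{5}$$

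*The implied constants are independent of $T$ and may depend on $s$.*

*Proof sketch:* The first block keeps $P$ away from zero, so the task is to bound $Q$. Summing (1) over blocks with a constant weight bounds $Q$ in terms of $P$, which gives (4). For $k=2$, we sum (1) over single steps with weight $ct$. The higher-order terms then add up to at most $Q/2$ and are absorbed by the left side, which gives (5). Appendix C contains every step.

## 4 THE STRONGER BOUND FOR LONGER BLOCKS

The absorption argument also works with the loss gap in place of the squared gradient norm. In the setting of Theorem 1(ii), this removes both restrictions on (5).

**Proposition 3.** *Let the trajectory satisfy $(C^k_m)$ from time $s$, with $g_s\ne0$. Suppose that $f_\star$ is finite and that, for some $\mu>0$, $\|g_t\|^2\ge2\mu\Delta_t$ for all $t\ge s$. Then (5) holds for $N$ divisible by $k$, whatever the values of $k\ge2$ and $\eta L$.*

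The proof is in Appendix D.1. One might hope to shorten Theorem 2 further by proving (5) for all $k$ without PL, and Anonymous (2026) does attribute the gap between (4) and (5) to the method of proof. The next result shows that the gap is real.

**Proposition 4.** *Fix integers $k\ge3$ and $m\ge1$, and let $0<\beta<m/(m+1)$. There are $L>2$, a bounded $C^\infty$ function $f:\mathbb R^3\to\mathbb R$ with $\|\nabla^2f\|_2\le L$ everywhere, and a GD trajectory with $\eta=1$, such that $(C^k_m)$ holds from some time $s$ with some $c>0$, $g_s\neq0$, and*

$$M^g_{s:T}=O(N^{-\beta}).$$

Thus the exponent in (4) is optimal for every $k\ge3$. Taking $\beta>(m-1)/m$ rules out (5).

*Proof sketch:* The iterates jump cyclically between $k$ helices whose radius $\rho$ shrinks slowly. An advance $\ell$ along the helices contributes about $\sin(2\pi/k)\rho^2\ell$ to $\mathcal C_t$. For $k\ge3$, rotation therefore secures (3) without forcing the gradients to shrink quickly. For $k=2$ this contribution vanishes. The construction is in Appendix D.2.

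## 5 DISCUSSION AND FUTURE WORK

The margin depends on the gradient norms through their sum of squares, and estimating that sum directly proves both parts of Theorem 2. We have not optimized the constants, which the theorem leaves unspecified. The trajectory in Proposition 4 is unbounded, and we leave open whether (4) can be improved for bounded trajectories without a PL inequality.

## AI USE STATEMENT

The arguments and text of this paper were produced by an AI system. The proofs have not been formally verified.

# Appendix

## A RELATED WORK

**Edge of Stability** Cohen et al. (2021) documented the phenomenon in full-batch training, and Mishkin et al. (2024) derived rates from smoothness along the update direction. The averaged curvature $\tilde\lambda^t$ and identity (2) appear in Litman (2026, Theorem 4.1). The closest work is Anonymous (2026), to which condition $(C^k_m)$ and Theorems 1 and 2 are due. The preliminary inequalities (6), (7) and (8) below also come from that paper, and we derive them again. Our simplification is the passage from those inequalities to the margin bounds.

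**Power recursions** An inequality $a_{t+1}\le a_t-ca_t^{m+1}$ is normally used by first proving $a_t=O(t^{-1/m})$. See Polyak (1987, Chapter 2), Díaz & Grimmer (2021, Lemma A.1) and, for $m=1$, Garrigos & Gower (2023, Lemma A.9). The original proof of (5) takes this route and so also yields a last-iterate estimate, which Theorem 2 does not assert. Our proof neither cites nor reproves such a lemma.

**Weighted telescoping** Inequality (1) is a standard, crude form of Young's inequality. Weighting a decrement by the iteration count and summing by parts is familiar from potential-function proofs (Bansal & Gupta, 2017). In particular, Diakonikolas & Wang (2021, Lemma 2.1) use a potential containing $t\|g_t\|^2$ for smooth convex objectives. We claim neither device as new, only their use for the margin bounds.

## B PROOF OF THEOREM 1

A positive margin forces $Q>0$. By (2), $Q=P/M^g_{s:T}\le\Delta_s/(\eta\gamma_T)$. Under PL, also $\sum_{t=s}^{T-1}\Delta_t\le Q/(2\mu)$. Divide by $N$ and bound each minimum by the corresponding mean. □

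## C PROOF OF THEOREM 2

Shift time so that $s=1$, and write $N=nk$. Put $a_t:=\|g_t\|^2$ and $E_j:=B_{(j-1)k+1}$, so that $Q=\sum_{t=1}^Na_t=\sum_{j=1}^nE_j$. Since $x_{t+k}=x_t-\eta S_t$, Taylor's theorem and (3) give

$$f(x_t)-f(x_{t+k})\ge\eta\,\mathcal C_t\ge\eta c\,B_t^{m+1}.\tag{6}$$

Adding over the $n$ blocks yields

$$P\ge c\sum_{j=1}^nE_j^{m+1}\ge c\,a_1^{m+1}=:p>0.\tag{7}$$

**Any $k$: constant weight.** Sum (1) over $a=E_1,\dots,E_n$ with $w=n^{m/(m+1)}$. Since $nw^{-1/m}=w$, (7) gives

$$Q\le w+\frac{wP}{c}\le wP\Big(\frac1p+\frac1c\Big).$$

As $M^g_{s:T}=P/Q$ and $n\le N$, this is (4).

**$k=2$ and $\eta L\ge1$: linear weight.** Now $S_t=g_t+g_{t+1}$, so (3) implies

$$2c\,a_t^{m+1}\le2\langle g_t,S_t\rangle-\|S_t\|^2=a_t-a_{t+1}.\tag{8}$$

Sum (1) with $a=a_t$ and $w=ct$. By (8) and the identity $\sum_{t=1}^Nt(a_t-a_{t+1})=Q-Na_{N+1}$,

$$Q\le\sum_{t=1}^N(ct)^{-1/m}+\frac12\sum_{t=1}^Nt(a_t-a_{t+1})\le\sum_{t=1}^N(ct)^{-1/m}+\frac Q2 .$$

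Hence $Q\le2c^{-1/m}\sum_{t=1}^Nt^{-1/m}$, which is $O(\log(2+N))$ for $m=1$ and $O(N^{(m-1)/m})$ for $m>1$. As $M^g_{s:T}\ge p/Q$, this is (5). □

## D PROOFS FOR SECTION 4

### D.1 PROOF OF PROPOSITION 3

Keep the notation of Appendix C and put $V_j:=\Delta_{(j-1)k+1}$. Inequality (6) gives $\eta cE_j^{m+1}\le V_j-V_{j+1}$, and PL gives $0\le2\mu V_j\le E_j$. Summing (1) with $a=E_j$ and $w=\mu\eta cj$, we find

$$Q-\sum_{j=1}^n(\mu\eta cj)^{-1/m}\le\mu\sum_{j=1}^nj(V_j-V_{j+1})\le\mu\sum_{j=1}^nV_j\le\frac Q2 .$$

Thus $Q\le2(\mu\eta c)^{-1/m}\sum_{j=1}^nj^{-1/m}$, and (5) follows from $M^g_{s:T}\ge p/Q$. □

### D.2 PROOF OF PROPOSITION 4

**The objective** Choose $q>1$ so close to $1$ that $1-q/(1+qm)\ge\beta$. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, using the inner product $\langle v,v'\rangle=\operatorname{Re}(v\overline{v'})$ on $\mathbb C$. Let $\omega:=e^{2\pi i/k}$ and $\sigma:=\sin(2\pi/k)>0$. For a parameter $\varepsilon\in(0,1]$ and $z\in\mathbb R$, define

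$$\rho(z):=(1+z^2)^{-q/4},\qquad u(z):=\rho(z)e^{iz},\qquad b(z):=\varepsilon\rho(z)^{2m},$$

$$\nu(z):=\frac{u'(z)}{u(z)}=i-\frac{qz}{2(1+z^2)},\qquad \psi(z):=1-\omega\,\frac{u(z+b(z))}{u(z)}=1-\omega\exp\Big(\int_z^{z+b(z)}\nu\Big).$$

The functions $\nu,b,\psi$ and their first two derivatives are bounded uniformly in $z$ and $\varepsilon$, and $\rho',\rho''=O(\rho)$. As $z\to\infty$, we have $\nu\to i$ and $\psi\to1-\omega$, so

$$\langle\psi,\nu\rangle\to-\sigma.\tag{9}$$

Fix a compactly supported $C^\infty$ map $\Phi:\mathbb C\to\mathbb C$ with $\Phi(v)=\omega^{-r}v-1$ near each root of unity $\omega^r$. Set

$$f(y,z):=h(z)+\rho(z)^2\big\langle\psi(z),\Phi(y/u(z))\big\rangle,\qquad h(z):=\int_0^z\big(\rho^2\langle\psi,\nu\rangle-b\big).$$

Since $q>1$, the derivative $h'=O(\rho^2)$ is integrable, and $f$ is bounded.

**Hessian bound** The variable $v=y/u(z)$ is bounded on the support of $\Phi$ and satisfies $\partial_zv=-\nu v$. In differentiating $\Phi(v)$, each $z$-derivative therefore costs a bounded factor, and each $y$-derivative costs $O(1/\rho)$. The prefactor $\rho^2$ absorbs two such factors, and $h''$ is uniformly bounded. Hence $\|\nabla^2f\|_2\le L$ everywhere, for some $L>2$ independent of $\varepsilon$. We now fix $\varepsilon:=\sigma/(2kL)$.

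**The trajectory** Near the curve $y=\omega^ru(z)$, the objective equals $h+\langle\omega^ru\psi,\,y-\omega^ru\rangle$. On the curve, therefore,

$$f=h,\qquad\nabla f=\big(\omega^ru\psi,\;h'-\rho^2\langle\psi,\nu\rangle\big)=(\omega^ru\psi,\,-b).$$

By the definition of $\psi$, GD with $\eta=1$ started at $(u(1),1)$ follows

$$x_t=(\omega^tu(z_t),z_t),\qquad z_{t+1}=z_t+b(z_t),\qquad z_0=1 .$$

Because $b$ is positive and continuous, $z_t$ increases to infinity. So $\rho_t:=\rho(z_t)$ decreases to zero, and

$$\|g_t\|^2=\rho_t^2|\psi(z_t)|^2+b(z_t)^2=\Theta(\rho_t^2),\qquad B_t=O(\rho_t^2).\tag{10}$$

**Condition $(C^k_m)$** The advance $\ell_t:=z_{t+k}-z_t$ satisfies $\varepsilon\rho_t^{2m}\le\ell_t\le k\varepsilon\rho_t^2$. In particular, $\rho/\rho_t\to1$ uniformly on $[z_t,z_{t+k}]$. From (9) and $b>0$,

$$f(x_t)-f(x_{t+k})=-\int_{z_t}^{z_{t+k}}h'\ge(\sigma-o(1))\,\rho_t^2\ell_t .$$

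Since $\omega^k=1$ and $u'\to0$, we also have $\|S_t\|^2=\|x_t-x_{t+k}\|^2=(1+o(1))\ell_t^2$. Taylor's theorem gives $\langle g_t,S_t\rangle\ge f(x_t)-f(x_{t+k})-\frac L2\|S_t\|^2$. Consequently, for all large $t$,

$$\mathcal C_t\ge f(x_t)-f(x_{t+k})-L\|S_t\|^2\ge(\sigma-kL\varepsilon-o(1))\,\rho_t^2\ell_t\ge\frac{\sigma\varepsilon}{3}\rho_t^{2m+2}.$$

Together with (10), this proves (3) from some time $s$ with some $c>0$. Also $g_s\ne0$, because $b>0$. The Hessian bound is global, so the original form of $(C^k_m)$ holds as well, on the invariant set $\{x_t:t\ge s\}$.

**The margin** We have $b(z_t)\le z_t^{-qm}$ and $z_{t+1}\le2z_t$. The mean value theorem then gives

$$z_{t+1}^{1+qm}-z_t^{1+qm}\le(1+qm)2^{qm},$$

so $z_T=O(T^{1/(1+qm)})$. For fixed $s$, (10) yields

$$Q=\Omega(N\rho_T^2)=\Omega\big(N^{1-q/(1+qm)}\big)=\Omega(N^\beta).$$

Since $f$ is bounded, $P=O(1)$. Therefore $M^g_{s:T}=P/Q=O(N^{-\beta})$. □
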